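# Smoothness-Adaptive Contextual Pricing with Doubly Nonparametric Random Utility Models: Exact Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer's valuation is an unknown $\gamma$-smooth function of $d$ covariates plus noise with an unknown $\beta$-smooth distribution. The seller observes only purchase decisions. Under standard regularity conditions, we construct a single policy that knows neither $\beta$ nor $\gamma$ and has regret $O(T^{\rho^*})$ for every $\beta\ge2$ and $\gamma\ge1$, in every dimension, where
$$\rho^*=\max\Big\{\frac d{2\gamma+d},\ \frac3{2\beta+1},\ \frac{2\beta-2+\kappa}{4\beta-4+\kappa}\Big\},\qquad \kappa=\min\Big\{1,\frac\beta\gamma\Big\}.$$
A matching lower bound holds even when both smoothness orders are known. The two bounds differ only by a constant factor, so adaptation costs nothing in rate. This improves the bounds of Chen, Chen, Gao and Li (2024) and of Fan, Han, Lv, Xu and Zhou (2026), both of which require the smoothness orders as input. The main tool is a geometric theorem on level sets, which bounds the number of features of the noise distribution that must be learned by price experiments.

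## 1 Introduction

A seller who personalizes prices has to learn two things from sales data: how the mean utility depends on the context, and how valuations vary around that mean. Random utility models keep these objects separate. Treating both nonparametrically protects the seller against choosing a wrong functional form.

Chen et al. (2024) studied this doubly nonparametric model for smooth noise, and Fan et al. (2026) improved the noise-dependent part of their regret bound. Both policies learn the mean utility from uniformly random prices, which lose a constant amount per round. Both set the amount of experimentation from smoothness orders that a seller rarely knows. Neither paper determines the optimal regret in this model.

We determine the optimal order of regret and attain it without knowing the smoothness. After a short pilot phase, our policy posts only nearly optimal prices. It measures how much revenue its current rule is losing and experiments in proportion to that loss.

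### 1.1 Doubly Nonparametric Random Utility Models

Contexts $x_t$ are i.i.d. with unknown density $f$ on $\mathcal X=[0,1]^d$. The valuation in round $t$ is
$$v_t=\mu(x_t)+\varepsilon_t\in[0,B].$$
The noises are i.i.d., independent of the contexts, and have mean zero. Write $F$ for their distribution function and $S=1-F$. Both $\mu$ and $F$ are unknown. The seller sees $x_t$, posts $p_t\in[0,B]$, and observes $y_t=\mathbf 1\{v_t\ge p_t\}$.

The expected revenue is $r(x,p)=pS(p-\mu(x))$, with maximizer $p^*(x)$. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big[r(x_t,p^*(x_t))-r(x_t,p_t)\big].$$
We denote the smoothness of $\mu$ by $\gamma$ and that of $F$ by $\beta$. Chen et al. (2024) call the latter $m$.

### 1.2 Main Contributions

Define
$$\rho(\beta,\gamma,\kappa)=\frac d{2\gamma+d}\vee\frac3{2\beta+1}\vee\frac{2\beta-2+\kappa}{4\beta-4+\kappa},\qquad \rho^*=\rho\Big(\beta,\gamma,1\wedge\frac\beta\gamma\Big).\tag{1}$$
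Our main result, Theorem 4, gives one policy with regret $O(T^{\rho^*})$ simultaneously for all $\beta\ge2$ and $\gamma\ge1$. Theorem 5 shows that no policy has a smaller order.

| Paper | Regret exponent | Log factors | Needs $\beta,\gamma$ | $(2,2,3)$ | $(4,2,4)$ | $(3,4,8)$ |
|---|---|---|---|---|---|---|
| Chen et al. (2024), $\gamma\in\{2,4\}$ | $\frac{2\beta+1}{4\beta-1}\vee\frac{2\gamma+d}{4\gamma+d}\vee\frac7{13}$ | yes | yes | $5/7$ | $2/3$ | $2/3$ |
| Fan et al. (2026) | $\frac{2\beta-1}{4\beta-3}\vee\frac{2\gamma+d}{4\gamma+d}$ | yes | yes | $7/11$ | $2/3$ | $2/3$ |
| This work (optimal) | $\rho^*$ | no | no | $3/5$ | $7/13$ | $19/35$ |

*Table 1. Regret exponents. The last three columns are indexed by $(\beta,\gamma,d)$.*

Our exponent never exceeds that of Fan et al. (2026). It is strictly smaller whenever $\gamma<d(\beta-1)$, and also whenever $\gamma>\beta>2$. There are two reasons.

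First, purchases at nearly optimal prices already reveal how demand varies with the context. Experiments are needed only to learn a function of one variable. This lowers the utility exponent to the regression exponent $d/(2\gamma+d)$.

Second, much of that one-variable function can also be learned without experiments. A change of size $w^\beta$ in $F$ goes unnoticed at the posted prices only if a change in $\mu$ offsets it. At this amplitude, $F$ can oscillate about $1/w$ times, while $\mu$ can oscillate about $w^{-\beta/\gamma}$ times along a segment. Only the smaller number of directions requires experiments. Theorem 1 makes this count precise without any assumption on the distribution of $\mu(x_t)$, which may have atoms.

### 1.3 Literature and Organization

**Contextual pricing with unknown noise.** For linear utilities and regular revenue curves, Fan, Guo and Yu (2024) obtained the exponent $(2\beta+1)/(4\beta-1)$. Wang and Chen (2025) and Han et al. (2026) improved it. Fan et al. (2026) reached $(2\beta-1)/(4\beta-3)$ and proved it optimal for linear utilities using finitely supported contexts. We borrow their strategy of localizing the price and then refining it through a one-dimensional structure.

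Chai et al. (2026) learn $F$ from greedy prices under a diversity condition on $\mu(x_t)$. That idea, and the exponent $3/(2\beta+1)$ with its lower bound, are theirs. Tullii et al. (2024) and Gong et al. (2024) treat nonparametric utilities without shape conditions, where the rates are different.

**Adaptation to smoothness.** Without further structure, bandit and pricing policies cannot adapt to unknown smoothness (Gur et al., 2022; Ye and Jiang, 2024). Those papers restore adaptation by assuming self-similarity, which we do not need. We use the fact that a squared norm is easier to estimate than a function, as Foster et al. (2019) do for model selection.

**Techniques.** Our gradient signal is that of Flaxman et al. (2005). Our estimating equations use a standard first-order bias correction (see Chernozhukov et al., 2018). The proof of Theorem 1 uses maximum-volume bases (Awerbuch and Kleinberg, 2008) and an exchangeability count in the style of Gärtner and Welzl (2001). Cheng et al. (2020) combine such a count with the minimax theorem in a voting problem.

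*Organization.* Section 2 describes the policy, Section 3 states the guarantees, and Section 4 concludes. All proofs are in the appendices.

## 2 Adaptive Doubly Nonparametric Learning and Decision

We write $|E|$ for Lebesgue measure, or for cardinality when $E$ is finite. The norm $\|\cdot\|$, distances and projections refer to $L^2(\mathcal X,dx)$. Lipschitz constants refer to the sup norm on $\mathcal X$.

The Hölder ball $\mathcal H^s(L)$ consists of functions whose partial derivatives of order less than $s$ are bounded by $L$, and whose derivatives of order $k=\lceil s\rceil-1$ change by at most $L\|x-x'\|_\infty^{s-k}$ when $\|x-x'\|_\infty\le1$. Thus $\mathcal H^s(L)\subset\mathcal H^{s'}(dL)$ for $s'\le s$.

The policy knows $T,d,B$ and the regularity constant $L\ge1$ of Section 3. Put
$$L_0=dL+B,\quad L_1=(2+B)L,\quad L_2=dL^2L_1,\quad L_3=L(L_2+dL),\quad \alpha=\frac1{LL_1}.$$
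It also uses a constant $\delta\in(0,1)$, chosen in Appendix A.1 as a function of $B$ and $L$.

Let $M=\lceil\log T\rceil$. A *candidate* is a triple $\lambda=(\beta',\gamma',\kappa')$ in which $\beta'\in[2,M]$ and $\gamma'\in[1,M]$ are multiples of $1/M$. We allow $\kappa'=1$ always, and $\kappa'=\beta'/\gamma'$ when $\gamma'>\beta'>2$. The set $\Lambda$ of candidates has at most $2M^4$ elements.

For a price rule $\pi$, the purchase probability and the revenue gradient are
$$q(x)=S(\pi(x)-\mu(x)),\qquad g(x)=\partial_pr(x,\pi(x)).$$

> **Algorithm 1.**
>
> *Pilot.* For each candidate, compute estimates $\hat\mu$ and $\hat S$ (Sections 2.1 and 2.2). Using those of the candidate $(2,1,1)$, let $\bar p(x)$ maximize $p\hat S(p-\hat\mu(x))$ over $T^{-1}\mathbb Z\cap[0,B]$. Choose any $\pi_0$ in the closed convex set
> $$\mathcal K=\{\pi:\mathcal X\to[0,B]\ :\ \pi\text{ is }L_2\text{-Lipschitz},\ \|\pi-\bar p\|_\infty\le1/\log T\}.$$
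>
> *Episodes $k=0,1,\dots$, until time $T$.* Set $\pi=\pi_k$ and $n=n_k=\lceil\sqrt T(1+\alpha/2)^k\rceil$. Run five batches of $n$ rounds.
>
> 1. In batches 1 and 2, post $\pi(x_t)$. For each candidate, build a linear space $V_\lambda$ intended to approximate $g$ (Section 2.2).
> 2. In batch 3, perturb prices slightly and estimate the size of $g$ (Section 2.3).
> 3. In batches 4 and 5, perturb prices according to that size and compute $\hat g$.
> 4. Let $\pi_{k+1}$ be the projection of $\pi+\hat g/L_1$ onto $\mathcal K$.

Prices are clipped to $[0,B]$. If $\mathcal K$ is empty, the policy posts zero from then on. If the construction of some $V_\lambda$ is undefined, it sets $V_\lambda=\{0\}$. In the next two subsections we fix a candidate and drop the primes.

### 2.1 Mean Utility Function Estimation

We use one regression routine several times. Its inputs are $N$ observations on a cube in $\mathbb R^{d'}$, an order $s$, and a link $\hat\Phi$. The *local fit* cuts each side of the cube into $\lceil(N/\log T)^{1/(2s+d')}\rceil$ equal parts. On each cell it minimizes
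$$\sum_i\big(y_i-\hat\Phi(x_i,P(x_i))\big)^2$$
over polynomials $P$ of degree less than $s$ whose coefficients about the cell center lie in $T^{-1}\mathbb Z\cap[-L_0,L_0]$.

Post uniform prices for $R=\lceil\sqrt T\log^2T\rceil$ rounds. Then $\mathbb E[y_t\mid x_t]=\mu(x_t)/B$, the identity used by Fan, Guo and Yu (2024) and Chen et al. (2024). Let $\hat\mu$ be the local fit of order $\gamma$ with link $\hat\Phi(x,a)=a/B$, clipped to $[0,B]$.

### 2.2 Utility Noise Distribution Estimation

**Pilot estimate.** For another $R$ rounds, post $\hat\mu(x_t)+z_t$ with $z_t$ uniform on $[-B,B]$. Let $\hat S$ be the local fit of $y_t$ on $z_t$, of order $\beta$ and with the identity link. Extend it by $1$ on the left and by $0$ on the right.

**Purchase probabilities.** In an episode, set
$$\Delta=n^{(\rho(\beta,\gamma,\kappa)-1)/2},\qquad w=1/\lceil\Delta^{-1/(\beta-1)}\rceil .$$
Take minimal sup-norm $\Delta$-nets of the $[0,1]$-valued members of $\mathcal H^\beta(L_0)$ on $[-B,B]$, and of the $[0,B]$-valued members of $\mathcal H^\gamma(L_0)$ on $\mathcal X$. Let $\tilde q$ be the least squares fit to batch 1 among the functions $S_1(\pi-\mu_1)$, with $S_1$ and $\mu_1$ in these nets.

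Partition $[0,1]$ into intervals of length $w$, called *bins*. Let $\mathcal P$ be the space of functions that are polynomials of degree less than $\beta$ on each bin. Its basis $e_{I,i}$ consists of the Legendre polynomials of each bin $I$, orthonormal for $du/w$ and zero outside $I$. Derivatives are taken within bins.

**The space when $\kappa=1$.** Set
$$V_\lambda=\mathrm{span}(\tilde q)+\{\pi\cdot P(\tilde q):P\in\mathcal P\}.$$

**The space when $\kappa<1$.** Put $\eta=w^{\beta/2}$. From batch 1 compute three objects.

- The local fit $\hat\nu$ of order $\gamma$ with link $\hat S(\pi(x)-a)$, which gives $\bar q=\hat S(\pi-\hat\nu)$.
- The projection $\hat q$ of $\tilde q$ onto the set of $L_3$-Lipschitz functions $h:\mathcal X\to[0,1]$ with $\|h-\bar q\|_\infty\le\eta$.
- The projection density estimator $\hat f$, using polynomials of degree less than $\gamma$ on the cells of that local fit, truncated below at $1/L$.

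Theorem 1 below, applied to $h=\hat q$, produces a random set $A$ of *anchor* bins. It also produces weight functions $\psi_{I,i}$ for certain other bins, called *linked*. For a linked bin and $P\in\mathcal P$, define a vector $\Psi_I(P)$ by
$$\Psi_{I,i}(P)=\int\psi_{I,i}\,\big(P(\hat q)-\pi\big)\,dx+\frac1n\sum_{t\in\text{batch }2}\frac{\psi_{I,i}(x_t)}{\hat f(x_t)}P'(\hat q(x_t))\big(y_t-\hat q(x_t)\big).\tag{2}$$
The motivation is that $Q=S^{-1}$ satisfies $Q(q)-\pi=-\mu$, while the weights nearly annihilate smooth functions. So a good approximation of $Q$ nearly solves $\Psi_I=0$.

The vector $\Psi_I(P)$ is affine in the coefficients of $P$, and involves only those on $I$ and on the anchors. Write $\mathrm{Id}+N_I$ for the matrix multiplying the coefficients on $I$. Call a bin *solved* if it is an anchor, or if it is linked and $\|N_I\|_{\rm op}\le1/2$. Any vector $\vartheta$ of anchor coefficients determines $P^\vartheta$ on all solved bins through the equations $\Psi_I(P^\vartheta)=0$. Let $V_\lambda$ be the span, over all $\vartheta$, of
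$$g^\vartheta=-\Big(\hat q+\frac{\hat q^2\,(P^\vartheta)'(\hat q)}\pi\Big)\mathbf 1\{\hat q\text{ lies in a solved bin}\}.\tag{3}$$

### 2.3 Pricing Decision

To *perturb at level $\sigma$* is to post $p_t=\pi(x_t)+\sigma\xi_t$, with independent random signs $\xi_t$, and record $Z_t=\xi_tp_ty_t/\sigma$.

**Choosing the level.** Batch 3 is perturbed at level $\sigma_0=n^{-1/4}\log T$. Let $\Pi^\lambda$ be the orthogonal projection of $\mathbb R^n$ onto the evaluations of $V_\lambda$ at the contexts of this batch. With $K_\lambda=\dim V_\lambda$, set
$$U_\lambda=\frac1n\sum_{i\ne j}\Pi^\lambda_{ij}Z_iZ_j,\qquad \hat G=1\wedge\max_{\lambda\in\Lambda}\Big(U_\lambda-\sqrt{K_\lambda/n}\Big)_+,\qquad \sigma^2=\sigma_0^2+\delta\hat G.\tag{4}$$

**Estimating the gradient.** Batches 4 and 5 are perturbed at level $\sigma$. On batch 4, regress $Z$ on each $V_\lambda$ by least squares and truncate the fit to $[-B/\sigma,B/\sigma]$. On batch 5, regress $Z$ on the span of these $|\Lambda|$ functions and truncate in the same way. Project the result onto the ball $\{h:\|h\|^2\le2L\hat G\}$ to obtain $\hat g$.

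## 3 Theoretical Guarantees

**Assumption 1 (Smoothness).** $F\in\mathcal H^\beta(L)$ on $\mathbb R$ with $\beta\ge2$, $\mu\in\mathcal H^\gamma(L)$ with $\gamma\ge1$, and $1/L\le f\le L$.

**Assumption 2 (Regular revenue).** For every $x$, the optimal price $p^*=p^*(x)$ lies in $[1/L,B-1/L]$, and
$$r(x,p^*)-r(x,p)\ge(p-p^*)^2/L\quad\text{for }p\in[0,B],$$
$$(p^*-p)\,\partial_pr(x,p)\ge(p-p^*)^2/L\quad\text{for }|p-p^*|\le1/L.$$

**Assumption 3 (Context density).** If $\gamma>\beta>2$, then $f\in\mathcal H^\gamma(L)$.

Assumption 2 follows, for a suitable $L$, from the conditions of Chen et al. (2024). They keep valuations away from $0$ and $B$, bound $F'$ below at the optimal prices, and bound below the derivative of $\phi(z)=z-S(z)/F'(z)$. On the support of the noise,
$$\partial_pr(x,p)=-F'(z)\big(\phi(z)+\mu(x)\big),\qquad z=p-\mu(x).\tag{5}$$
This gives the second inequality and unimodality of $r(x,\cdot)$. Integration then gives the first.

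The first inequality is the growth condition of Fan et al. (2026). For $\beta>2$ it implies the second after enlarging $L$. Chen et al. also require $f$ to be as smooth as $\mu$, as in Assumption 3. They allow a general compact support, whereas we work on the cube.

Below, $C$ and $c$ are positive constants that may depend on $(\beta,\gamma,d,B,L,\delta)$. A constant written $C_0$ depends only on $(B,L)$. Statements about large $T$ and $o(1)$ terms are uniform over instances, over $\pi\in\mathcal K$, and over $n\in[\sqrt T,T]$.

### 3.1 Statistical Convergence Rate of Learning

The first result is geometric and involves no data.

**Theorem 1 (Anchors).** *Let $\gamma>\beta>2$, let $1/w\ge2$ be an integer, and let $h:\mathcal X\to[0,1]$ be $L_3$-Lipschitz. Put $X_I=h^{-1}(I)$. From $h$ one can construct a family $\mathcal I$ of bins, numbers $m_I\ge1$, and a random set $A$ of bins such that*
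$$|A|\le Cw^{-\beta/\gamma},\qquad\sum_{I\notin\mathcal I}|X_I|\le w^{2\beta},\qquad\sum_{I\in\mathcal I}m_I|X_I|\le C.\tag{6}$$
*Each $I\in\mathcal I$ is, with probability at least $1-\delta$, either in $A$ or linked. A linked bin $I\in\mathcal I\setminus A$ comes with functions $\psi_{I,i}$ that vanish outside $X_I\cup\bigcup_{I'\in A}X_{I'}$ and satisfy*

- *(a) $\|\psi_{I,i}\|_1\le C$ and $\|\psi_{I,i}\|_\infty\le Cm_I/w$;*
- *(b) $|\int\psi_{I,i}\,\nu\,dx|\le Cw^\beta$ for all $\nu\in\mathcal H^\gamma(L_0)$;*
- *(c) $\int\psi_{I,i}\,e_{I,i'}(h)\,dx=\mathbf 1\{i=i'\}$.*

The next two results hold in either of two settings.

- **Setting I.** Assumptions 1 and 2 hold, and $\kappa=1$.
- **Setting II.** Assumptions 1–3 hold, $\gamma>\beta>2$, and $\kappa=\beta/\gamma$.

The *matched candidate* is obtained by rounding $\beta$ and $\gamma$ down to the grid and choosing $\kappa'$ by the same rule as $\kappa$. For large $T$ it belongs to $\Lambda$. Let $V$ and $\Delta$ be its space and its accuracy. Since (1) is locally Lipschitz and the mesh is at most $1/\log T$, we have $\Delta^2\asymp n^{\rho(\beta,\gamma,\kappa)-1}$.

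**Theorem 2 (Approximation).** *For large $T$, there is an event $\mathcal E_0$, determined by the pilot and of probability at least $1-4T^{-2}$, on which $p^*\in\mathcal K$. Given any pilot outcome in $\mathcal E_0$, an episode with $\pi\in\mathcal K$ and $n\in[\sqrt T,T]$ satisfies*
$$\dim V\le Cn\Delta^4,\qquad\mathbb E\,\mathrm{dist}^2(g,V)\le2\delta\|g\|^2+C\Delta^2.$$

**Theorem 3 (Gradient estimation).** *Under the same conditions,*
$$\mathbb E\|\hat g-g\|^2\le C_0\delta\|g\|^2+C\Delta^2,\qquad\mathbb E\sigma^2\le C(\|g\|^2+\Delta^2).$$

Thus the gradient is estimated with small relative error until it reaches size $\Delta$. Up to that point, the experiments cost only a constant multiple of the revenue that the current rule already loses.

### 3.2 Regret Analysis of Decision Making

**Theorem 4 (Adaptive upper bound).** *For all $\beta\ge2$ and $\gamma\ge1$, and every instance satisfying Assumptions 1–3, Algorithm 1 has*
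$$\mathrm{Reg}(T)\le CT^{\rho^*}.$$
*Under Assumptions 1 and 2 alone, the same policy has $\mathrm{Reg}(T)\le CT^{\frac d{2\gamma+d}\vee\frac{2\beta-1}{4\beta-3}}$.*

**Theorem 5 (Lower bound).** *Fix $\beta\ge2$, $\gamma\ge1$, $d\ge1$ and $B>0$, and let $L$ be large enough in terms of these. For all large $T$ and every policy, some instance with uniform contexts satisfies Assumptions 1–3, has $\phi'\ge1$ on the interior of the noise support, and has*
$$\mathrm{Reg}(T)\ge cT^{\rho^*}.$$
*The policy may know $\beta$, $\gamma$ and $f$.*

*Remark 1.* The second bound in Theorem 4 needs only a density bounded above and below. It already improves the utility exponent of Fan et al. (2026) and removes their logarithmic factors.

*Remark 2.* For $\gamma=2$, the setting of the DNN theorem of Chen et al. (2024), the minimax regret is $\Theta\big(T^{\frac{2\beta-1}{4\beta-3}\vee\frac d{d+4}}\big)$. Their bound is $\widetilde O\big(T^{\frac{2\beta+1}{4\beta-1}\vee\frac{d+4}{d+8}}\big)$.

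*Remark 3.* Restarting with doubled horizons removes the need to know $T$. The policy still needs $B$ and $L$. It searches over large nets, and we make no claim of computational efficiency.

## 4 Conclusion

The minimax regret of doubly nonparametric pricing with regular revenue is $\Theta(T^{\rho^*})$ for all $\beta\ge2$, $\gamma\ge1$ and $d\ge1$. One policy attains it without knowing either smoothness order. The three terms of $\rho^*$ are the costs of learning the utility, learning the noise density, and telling the two apart. We leave open whether an efficient policy attains the same rate, and whether Assumption 3 can be removed.

# Supplementary Material

## Appendix A. Proof of Regret Bounds (Theorems 4 and 5)

We first record some consequences of Assumptions 1 and 2. The derivative $\partial_pr=S(p-\mu)-pF'(p-\mu)$ is $L_1$-Lipschitz in $p\in[0,B]$ and in the value of $\mu$. It vanishes at $p^*$, so
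$$r(x,p^*)-r(x,p)\le L_1(p-p^*)^2/2.\tag{7}$$

As a unique maximizer, $p^*$ is continuous. For nearby $x$ and $x'$, Assumption 2 then gives
$$|p^*(x)-p^*(x')|\le L|\partial_pr(x,p^*(x'))|\le LL_1|\mu(x)-\mu(x')|.$$
Hence $p^*$ is $L_2$-Lipschitz.

If $p^*,\pi\in\mathcal K$, then $\|\pi-p^*\|_\infty\le2/\log T$. For large $T$ it follows that
$$g(x)=a(x)\big(p^*(x)-\pi(x)\big)\ \text{ with }\ 1/L\le a(x)\le L_1,\qquad\|g\|_\infty=o(1).\tag{8}$$

### A.1 Proof of Theorem 4

If $\gamma\le\beta$ or $\beta=2$, then $\rho^*=\rho(\beta,\gamma,1)$. Also $\rho(\beta,\gamma,1)=\frac d{2\gamma+d}\vee\frac{2\beta-1}{4\beta-3}$ for all $\beta\ge2$. It therefore suffices to prove $\mathrm{Reg}(T)\le CT^\rho$ in Settings I and II, where $\rho=\rho(\beta,\gamma,\kappa)>1/2$. We may assume that $T$ is large.

The pilot costs at most $2BR|\Lambda|=O(\sqrt T\log^6T)=o(T^\rho)$. The complement of $\mathcal E_0$ contributes $O(1)$. Fix a pilot outcome in $\mathcal E_0$.

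*Step 1. Contraction.* By (8), $\|\pi+g/L_1-p^*\|\le(1-\alpha)\|\pi-p^*\|$. Projection onto $\mathcal K$ does not increase the distance to $p^*$. By convexity of the square,
$$\|\pi_{k+1}-p^*\|^2\le(1-\alpha)\|\pi_k-p^*\|^2+\frac{\|\hat g-g\|^2}{\alpha L_1^2}.$$
Every episode that starts has $\sqrt T\le n_k\le T$, so Theorem 3 applies. Choose $\delta=\alpha^2/(2C_0)$, where $C_0\ge1$ is the constant of that theorem. Since $\|g\|\le L_1\|\pi_k-p^*\|$,
$$\mathbb E\|\pi_{k+1}-p^*\|^2\le(1-\alpha/2)\,\mathbb E\|\pi_k-p^*\|^2+Cn_k^{\rho-1}.$$

*Step 2. Summation.* Put $s_k=\sqrt T(1+\alpha/2)^k$ and $u_k=s_k\mathbb E\|\pi_k-p^*\|^2$. Step 1 gives
$$u_{k+1}\le(1-\alpha^2/4)u_k+Cs_k^\rho,\qquad u_0\le B^2\sqrt T.$$
The $s_k$ grow geometrically, so $\sum_ks_k^\rho\le CT^\rho$, and hence $\sum_ku_k\le CT^\rho$.

Every price in episode $k$ is within $\sigma$ of $\pi_k(x_t)$. By (7) and Theorem 3, that episode costs at most $C(u_k+s_k^\rho)$. Summing over $k$ completes the proof. ∎

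### A.2 Proof of Theorem 5

By rescaling prices we may take $B=2$. For $s,s'\in[0,1]$, put
$$\mathsf h^2(s,s')=(\sqrt s-\sqrt{s'})^2+(\sqrt{1-s}-\sqrt{1-s'})^2.$$
In this proof $a$ is a small constant, and the constants in conditions (i)–(iii) do not depend on it.

*Step 1. An Assouad argument.* Consider instances indexed by $\omega\in\{\pm1\}^K$, with uniform contexts, purchase probabilities $q_\omega(x,p)$, and optimal prices $p^*_\omega$. Let $\omega^k$ be $\omega$ with coordinate $k$ flipped. Suppose that, for some $\Delta,b>0$:

- (i) there are disjoint sets $E_k$ with $|E_k|\ge c/K$ on which $|p^*_\omega-p^*_{\omega^k}|\ge c\Delta$;
- (ii) $\sum_k\mathsf h^2\big(q_\omega(x,p),q_{\omega^k}(x,p)\big)\le C\{\Delta^2(p-p^*_\omega(x))^2+b^2\}$ for all $x,p,\omega$;
- (iii) $T(\Delta^4+b^2)\le Ca^2K$.

We claim that $W_\omega=\mathbb E_\omega\sum_t(p_t-p^*_\omega(x_t))^2$ is at least $cT\Delta^2$ for some $\omega$. By Assumption 2, the regret is then at least of the same order. We may assume $W_\omega\le T\Delta^2$ for all $\omega$.

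Let $\mathbb P_\omega$ be the law of the trajectory, including the seller's randomization. Let $\mathbb P_{\omega,k}=\mathbb P_{\omega^k,k}$ be its law when the purchase probability is $(q_\omega+q_{\omega^k})/2$. For $m=(s+s')/2$,
$$\mathrm{KL}(\mathrm{Ber}(s)\,\|\,\mathrm{Ber}(m))\le\frac{(s-s')^2}4\Big(\frac1m+\frac1{1-m}\Big)\le\mathsf h^2(s,s').$$
The chain rule, (ii) and (iii) give $K^{-1}\sum_k\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega,k})\le Ca^2$. By Pinsker's inequality and the triangle inequality, the average of $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^k})$ over $(\omega,k)$ is at most $1/2$ when $a$ is small.

Fix $t$ and $x\in E_k$. The price that the policy would post at $x$ depends only on the past and on its randomization. By (i), its mean squared errors under $\omega$ and $\omega^k$ sum to at least
$$c\Delta^2\{1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^k})\}.$$
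Integrate over $E_k$, sum over $k$ and $t$, and average over $\omega$. This proves the claim.

*Step 2. The base noise.* Convolve the uniform law on $[-1/2,1/2]$ with a symmetric, log-concave $C^\infty$ density supported on $[-1/16,1/16]$. The resulting survival function satisfies $S_0(z)=1/2-z$ for $|z|\le7/16$. Log-concavity gives $\phi'\ge1$.

For a mean utility $u\in[0.7,0.9]$, valuations lie in $[0,2]$ and the optimal price is $1/4+u/2$. The functions $\sqrt{S_0}$ and $\sqrt{1-S_0}$ are Lipschitz, because a nonnegative function on $\mathbb R$ with bounded second derivative has a Lipschitz square root.

*Step 3. Perturbing the utility.* Cut $\mathcal X$ into $K=N^d$ cubes, where $N=\lceil T^{1/(2\gamma+d)}\rceil$. Let $\chi_k$ be a rescaled copy of a fixed smooth bump, supported in cube $k$ and equal to one on its middle third $E_k$. Use $S_0$ and
$$\mu_\omega=\frac34+\Delta\sum_k\omega_k\chi_k,\qquad\Delta=b=aN^{-\gamma}.$$
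The Hölder norms are bounded, and Assumption 2 follows from (5). Step 2 gives (i) and (ii), and (iii) holds since $T\Delta^2\le a^2K$. The regret is therefore at least $cT^{d/(2\gamma+d)}$.

*Step 4. Perturbing the noise.* Take $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $\chi'=1$ on $[1/3,2/3]$. For small $w$ and $Kw\le1/20$, put $\Delta=aw^{\beta-1}$ and
$$\mu_0=\tfrac34+2Kwx_1,\qquad p_0=\tfrac14+\tfrac12\mu_0,\qquad z_0=p_0-\mu_0=-\tfrac18-Kwx_1,$$
where $x_1$ denotes the first coordinate. For $\theta\in\{0,1\}$, define
$$D_\omega(z)=\Delta w\sum_{k=0}^{K-1}\omega_k\,\chi\Big(-\frac{z+1/8}w-k\Big),\qquad S_\omega=S_0+D_\omega,\qquad\mu_\omega=\mu_0-\theta D_\omega(z_0).$$

We check that these are valid instances. For small $a$, $S_\omega$ is a survival function with mean zero and bounded $\mathcal H^\beta$ norm. On the support of $D_\omega$ we have $\phi'=2+SF''/(F')^2\ge1$, because $|D'_\omega|+|D''_\omega|\le Ca$. Assumption 2 follows from (5). Finally,
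$$D_\omega(z_0)=aw^\beta\sum_k\omega_k\chi(Kx_1-k),$$
so $\mu_\omega$ has bounded $\mathcal H^\gamma$ norm if $\theta=0$ or $K\le w^{-\beta/\gamma}$.

For (i), note that $\partial_p^2r\in[-3,-1]$ when $|p-p_0|\le1/10$. Since $S_0(z_0)=p_0$,
$$\partial_pr(x,p_0)=p_0D_\omega'\big(z_0+\theta D_\omega(z_0)\big)+O(\Delta w).$$
Thus $|p^*_\omega-p_0|\le C\Delta$ everywhere. On $E_k=\{Kx_1-k\in[2/5,3/5]\}$, the first term equals $-\omega_k\Delta p_0$. This gives (i).

For (ii), at a given $(x,p)$ at most two flips change $q_\omega$. They are the one with $Kx_1\in(k,k+1)$ and the one whose bump contains $p-\mu_\omega(x)$.

If $|p-p_0|>1/10$, then $q_\omega=S_0(p-\mu_\omega)$ for all $\omega$. Each flip then contributes at most $C\Delta^2w^2\le C\Delta^2(p-p^*_\omega)^2$.

Otherwise $q_\omega\in[1/5,4/5]$. With $z=p-\mu_0$,
$$q_\omega-(\tfrac12-z)=D_\omega\big(z+\theta D_\omega(z_0)\big)-\theta D_\omega(z_0).$$
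For $\theta=0$ this is $O(\Delta w)$. For $\theta=1$ it is $O(\Delta|p-p_0|+\Delta^2)$, since $|D_\omega'|\le C\Delta$ and $z-z_0=p-p_0$. So (ii) holds with $b=\Delta w$ when $\theta=0$, and with $b=\Delta^2$ when $\theta=1$.

Let $\kappa=1\wedge\beta/\gamma$. Each of the following choices satisfies (iii) and the restrictions on $K$.

| $\theta$ | $w$ | $K$ | order of $T\Delta^2$ |
|---|---|---|---|
| $0$ | $T^{-1/(2\beta+1)}$ | $\lfloor1/(20w)\rfloor$ | $T^{3/(2\beta+1)}$ |
| $1$ | $T^{-1/(4\beta-4+\kappa)}$ | $\lfloor w^{-\kappa}/20\rfloor$ | $T^{(2\beta-2+\kappa)/(4\beta-4+\kappa)}$ |

Together with Step 3, these give all three terms of $\rho^*$. ∎

## Appendix B. Proof of the Learning Bounds (Theorems 2 and 3)

In this appendix $(\beta,\gamma,\kappa)$ denotes the matched candidate. The instance has these smoothness orders with radius $dL$. As $T\to\infty$ the candidate converges to the true triple and eventually has the same polynomial degrees, so constants are uniform in $T$.

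We have $w^{\beta-1}\asymp\Delta$. The three terms of (1) give, respectively,
$$n^{-\gamma/(2\gamma+d)}\le\Delta,\qquad nw^{2\beta+1}\ge c,\qquad w^{-\kappa}\le Cn\Delta^4.\tag{9}$$
Since $1/2<\rho<1$ and $n\ge\sqrt T$, we also have $w\le T^{-c}$ and $n\Delta^4\ge T^c$. In particular $\sigma_0=o(\Delta)$ and $|\Lambda|\le n\Delta^4$.

### B.1 Two Regression Lemmas

**Lemma 6.** *Let $y\in\{0,1\}$ have regression function $m$, and let $\mathcal G$ be a finite class of functions bounded by a constant. Put $\mathcal R(h)=\mathbb E_x(h-m)^2$. With probability at least $1-e^{-u}$, the least squares fit $\hat m\in\mathcal G$ from $N$ i.i.d. observations satisfies*
$$\mathcal R(\hat m)\le3\min_{h\in\mathcal G}\mathcal R(h)+C\{\log(2|\mathcal G|)+u\}/N.$$

*Proof.* The bounded variable $(y-h)^2-(y-m)^2$ has mean $\mathcal R(h)$ and second moment at most $C\mathcal R(h)$. By Bernstein's inequality and a union bound, its sample mean is within $\mathcal R(h)/2+C\{\log(2|\mathcal G|)+u\}/N$ of $\mathcal R(h)$ for every $h\in\mathcal G$. Compare $\hat m$ with a minimizer of $\mathcal R$. ∎

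**Lemma 7.** *Consider a local fit $\hat\nu$ with $\sqrt T\le N\le T$ and a design density between positive constants. Suppose $\mathbb E[y\mid x]=\Phi(x,\nu(x))$ with $\nu\in\mathcal H^s(L_0)$, that $\|\hat\Phi-\Phi\|_\infty\le\zeta\le1$, and that*
$$c\,(|a-\nu(x)|\wedge1)\le|\Phi(x,a)-\Phi(x,\nu(x))|\le C|a-\nu(x)|.$$
*Then, with probability at least $1-T^{-2}$,*
$$\|\hat\nu-\nu\|_\infty\le C\{(\log T/N)^{s/(2s+d')}+\zeta\}.$$

*Proof.* Let $b$ be the side of a cell, so that $Nb^{d'}\asymp b^{-2s}\log T$. By Chernoff's bound, every cell receives at least $cNb^{d'}$ points, except with probability $T^{-3}$. Condition on which observations fall in which cell.

On each cell, the admissible polynomials are uniformly bounded and number at most $T^C$. One of them, a rounded Taylor polynomial $P_0$, is uniformly within $Cb^s$ of $\nu$. Apply Lemma 6 with $u=4\log T$, followed by the conditions on the link. The root mean square of $\hat\nu-P_0$ on the cell is then at most $C(b^s+\zeta)$. Norms on polynomials of fixed degree are equivalent, so the same bound holds in sup norm. A union bound over the cells finishes the proof. ∎

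### B.2 Proof of Theorem 2

*Step 1. The pilot.* Since $\log T/R\le T^{-1/2}/\log T$, Lemma 7 gives $\|\hat\mu-\mu\|_\infty^2\le CT^{-\gamma/(2\gamma+d)}$.

Clipping a price to $[0,B]$ almost surely leaves the purchase decision unchanged. The regression function in the second pilot stage is therefore
$$\bar S(z)=\mathbb E_x\,S\big(z+\hat\mu(x)-\mu(x)\big).$$
It belongs to $\mathcal H^\beta(L_0)$, equals $1$ for $z\le-B$, and equals $0$ for $z\ge B$.

Let $z_*=\mathbb E_x(\hat\mu-\mu)$. In a Taylor expansion about $z+z_*$ the linear term has mean zero, so $|\bar S(z)-S(z+z_*)|\le L\|\hat\mu-\mu\|_\infty^2$. A second application of Lemma 7 yields
$$\zeta:=\|\hat S-S(\cdot+z_*)\|_\infty\le C\big\{T^{-\beta/(4\beta+2)}(\log T)^{-2/5}+T^{-\gamma/(2\gamma+d)}\big\}.\tag{10}$$

Let $\mathcal E_0$ be the event that these bounds hold for the matched candidate and for $(2,1,1)$. The estimated revenue of the latter is then uniformly within $T^{-c}$ of $r$. Quadratic growth gives $\|\bar p-p^*\|_\infty\le1/\log T$. Since $p^*$ is $L_2$-Lipschitz, it lies in $\mathcal K$.

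*Step 2. Purchase probabilities.* A Hölder ball of order $s$ on a cube in $\mathbb R^{d'}$ has sup-norm metric entropy $O(\Delta^{-d'/s})$ at scale $\Delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By (9), the class defining $\tilde q$ has log-cardinality at most
$$C(\Delta^{-1/\beta}+\Delta^{-d/\gamma})\le C(w^{-1}+n\Delta^2)\le Cn\Delta^2.$$
It contains a function uniformly within $C\Delta$ of $q$. Integrating the bound of Lemma 6 gives
$$\mathbb E\|\tilde q-q\|^2\le C\Delta^2.\tag{11}$$

*Step 3. The quantile function.* The first-order condition and quadratic growth at $p=0$ give
$$F'(p^*-\mu)=r(x,p^*)/(p^*)^2\ge1/L.$$
Hence $F'\ge1/(2L)$ on the interval $\mathcal Z$ of points within $1/(2L^2)$ of the range of $p^*-\mu$. For large $T$, this interval contains a neighborhood of fixed radius around every $\pi(x)-\mu(x)$.

On $S(\mathcal Z)$, the functions $Q=S^{-1}$ and $H=F'\circ Q$ belong to $\mathcal H^\beta(C)$ and $\mathcal H^{\beta-1}(C)$. Extend each to $[0,1]$ by its Taylor polynomials at the endpoints. Then $Q'$ and $H$ are Lipschitz, and
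$$Q(q)=\pi-\mu,\qquad Q'(q)=-1/H(q),\qquad g=q-\pi H(q).\tag{12}$$

In Setting I, choose $P\in\mathcal P$ within $Cw^{\beta-1}$ of $H$. Then $\tilde q-\pi P(\tilde q)\in V$ differs from $g$ by at most $C(|\tilde q-q|+\Delta)$. Also $\dim V\le C/w\le Cn\Delta^4$. With (11), this proves the theorem in Setting I. The remaining steps treat Setting II.

*Step 4. Uniform accuracy.* Here $\beta>2$, so $\eta=o(w)$ and $\Delta\sqrt{\log T}=o(\eta)$. By (9), $\eta\ge cT^{-\beta/(4\beta+2)}$ and $\Delta\ge T^{-\gamma/(2\gamma+d)}$. Thus (10) gives $\zeta=o(\eta)$.

Apply Lemma 7 with $\Phi(x,a)=S(\pi(x)-a+z_*)$ and $\nu=\mu+z_*$. The lower bound on the link follows from Step 3 and the monotonicity of $S$. We obtain $\|\bar q-q\|_\infty\le C(\Delta\sqrt{\log T}+\zeta)\le\eta$.

For the density, Taylor approximation and Bernstein's inequality for each coefficient give
$$\|\hat f-f\|_\infty\le C(\log T/n)^{\gamma/(2\gamma+d)}\le\eta.$$
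This is the only use of Assumption 3. These two bounds fail with probability at most $2T^{-2}$, which contributes $O(T^{-2})$ to the error because $0\in V$.

Fix an outcome of batch 1 for which both hold. The function $q$ is $L_3$-Lipschitz, so it lies in the convex set that defines $\hat q$. Hence
$$\|\hat q-q\|_\infty\le2\eta,\qquad\|\hat q-q\|\le\|\tilde q-q\|.\tag{13}$$

*Step 5. The estimating equations.* Condition also on $A$, and let $I$ be linked. By Theorem 1(c), the entries of $N_I$ are the sample averages in (2) with $P'$ replaced by $e_{I,i'}'=O(1/w)$. By Theorem 1(a), (9) and (13), they have mean $O(\eta/w)=o(1)$ and variance at most $Cm_I/(nw^3)\le Cm_I\Delta^2$. Chebyshev's inequality gives
$$\mathbb P(\|N_I\|_{\rm op}>1/2)\le Cm_I\Delta^2.\tag{14}$$

Let $P\in\mathcal P$ be the binwise Taylor polynomial of $Q$, so that $|P-Q|\le Cw^\beta$ and $|P'-Q'|\le Cw^{\beta-1}$. Since $\eta^2=w^\beta$ and $\eta\le w$, uniformly in $x$,
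$$P(\hat q)+\frac f{\hat f}P'(\hat q)(q-\hat q)=Q(\hat q)+Q'(\hat q)(q-\hat q)+O(w^\beta)=\pi-\mu+O(w^\beta).$$
By Theorem 1(a) and (b),
$$\mathbb E\Psi_{I,i}(P)=-\int\psi_{I,i}\,\mu\,dx+O(w^\beta)=O(w^\beta).$$
The variance is at most $Cm_I/(nw)\le Cm_Iw^{2\beta}$. Therefore
$$\mathbb E|\Psi_I(P)|^2/w^2\le Cm_I\Delta^2.\tag{15}$$

Let $\vartheta$ be the anchor coefficients of this $P$. On a solved bin outside $A$, the coefficients of $P-P^\vartheta$ are $(\mathrm{Id}+N_I)^{-1}\Psi_I(P)$. So $|P'-(P^\vartheta)'|\le C|\Psi_I(P)|/w$ there. On anchors $P^\vartheta=P$, and we set $\Psi_I=0$.

*Step 6. The approximation error.* By (12) and (8),
$$-q-\frac{q^2Q'(q)}\pi=g\Big(1+\frac g{\pi H(q)}\Big)=(1+o(1))\,g.$$
Comparing with (3), on $X_I$ for a solved bin $I$ we have
$$|g^\vartheta-g|\le o(1)|g|+C\big(|\hat q-q|+\Delta+|\Psi_I(P)|/w\big).$$
By (6), (11), (13) and (15), solved bins contribute at most $o(1)\|g\|^2+C\Delta^2$ to $\mathbb E\|g^\vartheta-g\|^2$.

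On unsolved bins the error is $|g|$. These bins are of three kinds.

- Bins outside $\mathcal I$ contribute at most $Cw^{2\beta}\le C\Delta^2$.
- Linked bins with $\|N_I\|_{\rm op}>1/2$ contribute at most $C\Delta^2$, by (6) and (14).
- Bins of $\mathcal I$ that are neither anchors nor linked contribute at most $\delta\|g\|^2$, since each is of this kind with probability at most $\delta$.

This proves the error bound. Finally, $g^\vartheta$ is affine in $\vartheta$, so $\dim V\le1+\lceil\beta\rceil|A|\le Cw^{-\kappa}\le Cn\Delta^4$. ∎

### B.3 Proof of Theorem 3

Let $\|\cdot\|_f$ be the norm of $L^2(f\,dx)$ and $\|\cdot\|_n$ the empirical norm of batch 3. Put $G=\|g\|_f^2$ and $K=\dim V$. We use two published inequalities.

- *Hanson–Wright* (Rudelson and Vershynin, 2013, Theorem 1.1). If the coordinates of $\zeta$ are independent, centered and bounded by $b$, and $W$ has zero diagonal, then
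$$\mathbb P(|\zeta^\top W\zeta|>b^2t)\le2\exp\{-c\min(t^2/\|W\|_F^2,\ t/\|W\|_{\rm op})\}.$$
- *Truncated least squares* (Mourtada et al., 2021, Theorem 1). Suppose $|Z|\le b$ has regression function $m$. The least squares fit $\hat m$ from $n$ i.i.d. observations on a $K$-dimensional space $V$, with minimum-norm coefficients and truncated to $[-b,b]$, satisfies
$$\mathbb E\|\hat m-m\|_f^2\le\mathrm{dist}_f^2(m,V)+8b^2K/n.$$

At any level $\sigma=o(1)$, no price is clipped. The regression function of $Z$ is then
$$g_\sigma=\frac{r(x,\pi+\sigma)-r(x,\pi-\sigma)}{2\sigma},\qquad|g_\sigma-g|\le L_1\sigma.$$

*Step 1. The statistic $\hat G$.* Condition on the spaces and on the contexts of batch 3. Write $Z=\mathbf g+\zeta$, where $\mathbf g$ lists the values of $g_{\sigma_0}$. The off-diagonal part $W$ of $\Pi^\lambda$ has $\|W\|_{\rm op}\le1$ and $\|W\|_F^2\le K_\lambda$.

Apply the Hanson–Wright and Hoeffding inequalities for each candidate, and Bernstein's inequality to the contexts. On an event $\mathcal E$ of probability at least $1-1/T$, for all $\lambda$,
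$$\frac{|\zeta^\top W\zeta|}n\le\frac{C\sqrt{K_\lambda}\log T}{n\sigma_0^2}\le\sqrt{\frac{K_\lambda}n},\qquad\frac{|\mathbf g^\top W\zeta|}n\le Cn^{-1/4}\|g_{\sigma_0}\|_n,$$
and
$$\big|\|g\|_n^2-G\big|\le C\sqrt{G\log T/n}+C\log T/n.$$
Since $\sigma_0=o(\Delta)$, the cross term and $\big|\|g_{\sigma_0}\|_n^2-G\big|$ are both $o(1)(G+\Delta^2)$. The remaining term of $U_\lambda$ is
$$\frac{\mathbf g^\top W\mathbf g}n=\|g_{\sigma_0}\|_n^2-\mathrm{dist}_n^2(g_{\sigma_0},V_\lambda)-\frac1n\sum_i\Pi_{ii}^\lambda\mathbf g_i^2,$$
where the subtracted diagonal term lies in $[0,CK_\lambda/n]$.

Using the upper bounds for every candidate, we find that on $\mathcal E$
$$\hat G\le2(G+\Delta^2).\tag{16}$$
This proves the bound on $\mathbb E\sigma^2$, and shows that $\sigma=o(1)$ on $\mathcal E$.

For the matched candidate, $\sqrt{K/n}\le C\Delta^2$. The lower bounds then give
$$U_\lambda-\sqrt{K/n}\ge\tfrac34G-2\,\mathrm{dist}_n^2(g,V)-C\Delta^2.$$
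As $G=o(1)$, it follows that on $\mathcal E$
$$\hat G<G/2\quad\Longrightarrow\quad G\le8\,\mathrm{dist}_n^2(g,V)+C\Delta^2.\tag{17}$$

*Step 2. The estimate $\hat g$.* We always have $\|\hat g\|^2\le2L\hat G\le2L$. The complement of $\mathcal E$ therefore contributes at most $C/T\le C\Delta^2$. If $G\le\Delta^2$, then (16) gives $\|\hat g-g\|^2\le C\Delta^2$ on $\mathcal E$. So assume $G>\Delta^2$, and split $\mathcal E$ into two cases.

*Case I: $\hat G<G/2$.* Here $\|\hat g-g\|^2\le4LG$. Batch 3 is independent of $V$, so $\mathbb E\,\mathrm{dist}_n^2(g,V)\le L\,\mathbb E\,\mathrm{dist}^2(g,V)$. By (17) and Theorem 2, this case contributes at most $C_0\delta\|g\|^2+C\Delta^2$.

*Case II: $\hat G\ge G/2$.* Now $\|g\|^2\le LG\le2L\hat G$, so the final projection does not increase the error. By (4) and (16),
$$\delta G/2\le\sigma^2\le2\delta G+C\Delta^2.$$
Condition on batches 1–3 and apply the truncated least squares bound twice, with $b=B/\sigma$. The conditional expectation of $\|\hat g-g\|^2$ is at most
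$$C_0\Big\{\mathrm{dist}^2(g,V)+\sigma^2+\frac{K+|\Lambda|}{n\sigma^2}\Big\}.$$
The last term is at most $C\Delta^4/G\le C\Delta^2$. By Theorem 2, this case also contributes at most $C_0\delta\|g\|^2+C\Delta^2$. ∎

## Appendix C. Proof of the Anchor Theorem (Theorem 1)

The idea is to follow segments that cross many level sets of $h$. On a piece of length $\ell=w^{\beta/\gamma}$, a $\gamma$-smooth function is a polynomial up to an error $O(w^\beta)$. Its averages over the bins crossed by that piece are therefore determined by a bounded number of them. We choose one set of bins that serves this purpose on many segments at once.

*Step 1. Layers.* Let $J=\lceil2\beta\log_2(1/w)\rceil$. Choose quantiles $u_1\le\dots\le u_{J+1}$ with
$$|\{h>u_j\}|\le2^{-j}\le|\{h\ge u_j\}|.$$
Choose lower quantiles symmetrically, starting from the same median $u_1$.

Every bin whose closure contains one of these quantiles is put in $\mathcal I$ and in $A$, with $m_I=1$. There are $O(J)$ such bins. The other bins beyond the two outermost quantiles are left out of $\mathcal I$. Their preimages have total measure at most $2^{-J}\le w^{2\beta}$.

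Each remaining bin belongs to $\mathcal I$ and lies in a *layer* $(u_j,u_{j+1})$, or in its lower counterpart. For such a bin put
$$s_j=2^{(1-j)/d},\qquad m_I=2^js_j\ge1.$$
The preimage of a layer has measure at most $2^{-j}$. Hence $\sum_{\mathcal I}m_I|X_I|\le1+2\sum_js_j\le C$. We now fix a nonempty upper layer. Lower layers are handled in the same way.

*Step 2. Random segments.* Draw $X$ uniformly from $\{h\ge u_{j+1}\}$ and, independently, $Y$ uniformly from $\mathcal X$. Put
$$\Gamma(s)=(1-s)X+sY,\qquad0\le s\le s_j.$$
The density of $\Gamma(s)$ is at most $2^{d+j+1}$. To see this, condition on $Y$ when $s\le1/2$ and on $X$ otherwise.

Given $X$, the endpoint $\Gamma(s_j)$ is uniform on a cube of volume $2^{1-j}$. So $h(\Gamma(s_j))\le u_j$ with probability at least $1/2$. From now on, condition on this event. For every Borel set $E$,
$$\mathbb E\,|\{s\in[0,s_j]:\Gamma(s)\in E\}|\le2^{d+2}m_I|E|.\tag{18}$$

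The segment crosses the entire layer. Its first passage time
$$\tau(u)=\min\{s:h(\Gamma(s))=u\}$$
is therefore defined and strictly decreasing on the layer. Since $h\circ\Gamma$ is $L_3$-Lipschitz,
$$|\{u:\Gamma(\tau(u))\in E\}|\le L_3\,|\{s\in[0,s_j]:\Gamma(s)\in E\}|.\tag{19}$$

*Step 3. Exceptional bins.* Cut $[0,s_j]$ into $N_j=\lceil s_j/\ell\rceil$ equal pieces, and let $k=\lceil\gamma\rceil$. Say that a bin $I$ *fits* in a piece if $\tau(I)$ is contained in it. Since $\tau$ is monotone, at most $N_j$ bins fit in no piece. For each of the others, define the vectors
$$\mathbf a_{I,i}=\Big(\frac1w\int e_{I,i}(u)\,\tau(u)^l\,du\Big)_{0\le l<k}\in\mathbb R^k.$$

Let $A'$ be any set of bins in the layer. For each piece, consider the vectors of those bins of $A'$ that fit in it. Choose among them a basis of their span with maximum volume, breaking ties by a fixed rule. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$.

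Call a bin of $A'$ *exceptional for $A'$* if it fits in no piece or supplies a basis vector. For every segment, at most $(k+1)N_j$ bins are exceptional for $A'$.

*Step 4. Choosing the anchors.* Let $M_j=\lceil2(k+1)N_j/\delta\rceil$. Say that a set $A_j$ of bins in the layer *misses* $I$ if $I\notin A_j$ and
$$\mathbb P_\Gamma\big(I\text{ is exceptional for }A_j\cup\{I\}\big)>1/2.$$

Take any distribution on the bins of the layer. Draw $M_j+1$ bins from it independently. Let $A_j$ be the set of the first $M_j$, and let $I$ be the last. For a fixed segment, at most $(k+1)N_j$ of the draws both appear exactly once and are exceptional for the set of all draws. By exchangeability, the last draw has this property with probability at most $(k+1)N_j/(M_j+1)\le\delta/2$. Averaging over the segment and applying Markov's inequality, $A_j$ misses $I$ with probability at most $\delta$.

This holds for every distribution of $I$. By the minimax theorem for finite games, there is a distribution on sets $A_j$ of size at most $M_j$ that misses each fixed bin with probability at most $\delta$.

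Draw $A_j$ from this distribution for every layer, and add it to $A$. Then
$$|A|\le CJ+2\sum_jM_j\le C(J+1/\ell)\le Cw^{-\beta/\gamma},$$
which completes (6). A bin of the layer is declared *linked* if it is neither in $A_j$ nor missed by $A_j$.

*Step 5. The weights.* Let $I$ be linked. Condition the segment further on $I$ not being exceptional for $A_j\cup\{I\}$. This event has probability at least $1/2$, so the bound (18) at most doubles.

On each such segment, Step 3 gives $\mathbf a_{I,i}=\sum_lc_l\,\mathbf a_{I_l,i_l}$, with at most $k$ terms and $|c_l|\le1$. Each $I_l$ is an anchor that fits in the same piece as $I$. Define
$$\varphi_\Gamma=\frac1w\Big(e_{I,i}-\sum_lc_l\,e_{I_l,i_l}\Big).$$
Then $\|\varphi_\Gamma\|_1\le C$ and $\|\varphi_\Gamma\|_\infty\le C/w$. Define a signed measure $\psi_{I,i}$ on $\mathcal X$ by
$$\int\nu\,d\psi_{I,i}=\mathbb E_\Gamma\int\varphi_\Gamma(u)\,\nu\big(\Gamma(\tau(u))\big)\,du.$$
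Its total variation is at most $C$. By (18) and (19), it has a density bounded by $Cm_I/w$, which we also denote by $\psi_{I,i}$. This proves (a).

Since $h(\Gamma(\tau(u)))=u$, the measure is carried by the preimages of $I$ and of the anchors. The same identity and the orthonormality of the $e_{I,i}$ give (c).

Finally, let $\nu\in\mathcal H^\gamma(L_0)$. On the piece containing $\tau(I)$, the function $\nu\circ\Gamma$ is within $C\ell^\gamma=Cw^\beta$ of a polynomial $P$ of degree less than $k$. By the choice of the $c_l$, we have $\int\varphi_\Gamma(u)P(\tau(u))\,du=0$. Together with $\|\varphi_\Gamma\|_1\le C$, this proves (b). ∎
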